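# Global Equivalence of Maximum Entropy and Minimum Mutual Information for Blind Separation — One Adaptive Parameter Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Mutual Information (MMI) solves the blind separation problem for arbitrary independent sources, while the success of Maximum Entropy (ME) depends on its sigmoid functions. Yang and Amari proved that for zero mean sources the entropy is stationary in the cross-talking directions at the solution points. They left open whether the two approaches are globally equivalent.

We first construct one smooth family of sigmoids, indexed by a single parameter in a compact interval, for which they are. When this parameter and a threshold are adapted in each output, the global maxima of the entropy are exactly the zeros of the mutual information, up to scaling. If at most one source is Gaussian, the loss of entropy is at least quadratic in the cross-talk. The sources need no mean or variance. For sources with densities we assume only a finite logarithmic moment, without which the criterion is not finite.

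Secondly, we prove that the parameter cannot be dispensed with: the equivalence fails for every finite collection of sigmoids whose log-densities have polynomial growth. The main tool for the positive result is an entropy power inequality for the cross-entropy of the best fitting sigmoid.

## 1 Introduction

Suppose that several sensors record linear mixtures of as many independent signals, and that the signals are to be recovered from the records alone. By the MMI approach (Comon 1994), one looks for the de-mixing matrix whose outputs have the least mutual information (MI). This criterion is always correct, but it involves the unknown distributions of the outputs. By the ME approach (Bell and Sejnowski 1995), the outputs are passed through sigmoid functions and their joint entropy is maximized. This is the maximum likelihood method with the sigmoids as model distribution functions (Cardoso 1997). It is correct when the sigmoids are the distribution functions of the sources (Nadal and Parga 1994).

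Yang and Amari (1997, Theorem 1) considered mismatched sigmoids. For zero mean sources with moments of all orders, they showed that the first derivatives of the entropy in the cross-talking directions vanish at every solution point. In their conclusion they noted that the global equivalence of ME and MMI was unknown.

The local theory is now well understood. The stability conditions were found by Amari et al. (1997); see Forré (2026) for a recent account. Mathis and Douglas (2002) showed that no single analytic non-linearity is locally stable for all sources, and that a threshold non-linearity with one suitably chosen parameter suffices for symmetric sources. Switching between two sigmoids is common in practice (Lee et al. 1999). Global results are available in special cases, such as two channels with a cubic non-linearity (Cheung and Xu 2000) and criteria truncated at the fourth cumulant (Liu et al. 2004; Xu 2007).

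The closest general result is due to Samworth and Yuan (2012, Theorems 2 and 3). In our terms, they prove the global equivalence for sources with a finite mean when the sigmoids range over the infinite dimensional class of all log-concave distributions. There are also general contrast functions which are not of the ME form, based on characteristic functions (Chen and Bickel 2005) or, for whitened data, on optimal transport (Jha et al. 2026).

In this paper we determine how much adaptation the ME needs. Theorem 1 replaces stationarity by global optimality, with a quadratic margin. It uses a compact curve of sigmoids in place of an infinite dimensional class, and a logarithmic moment in place of a finite mean, so it covers Cauchy and all other stable sources. The curve depends neither on the sources nor on their number. Theorem 2 shows that the curve cannot be replaced by a finite set.

Section 2 states the problem, and Section 3 defines the sigmoids. The global equivalence is derived in Section 4, and finite collections of sigmoids are treated in Section 5. Section 6 concludes. The lemmas are proved in the appendices.

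## 2 Problem

Let $\boldsymbol S=(S_1,\dots,S_n)^T$ have independent components. The observations and the outputs are

$$\boldsymbol X=\boldsymbol{AS},\qquad \boldsymbol Y=\boldsymbol{WX},$$

where $\boldsymbol A$ and $\boldsymbol W$ are non-singular $n\times n$ matrices. We write $|\boldsymbol W|=|\det\boldsymbol W|$. The MI of the outputs, $I(\boldsymbol W)$, is zero exactly when they are independent. The solution points are the matrices $\boldsymbol{\Lambda PA}^{-1}$, where $\boldsymbol\Lambda$ is non-singular diagonal and $\boldsymbol P$ is a permutation matrix.

By a sigmoid we mean a distribution function $g$ with a positive continuous density $g'$. Let $Z_a=g_a(Y_a+b_a)$, where $b_a$ is a threshold. If $\boldsymbol X$ has a finite entropy, then $H(\boldsymbol Z)=H(\boldsymbol X)+L$ with

$$L=\log|\boldsymbol W|+\sum_{a=1}^nE[\log g_a'(Y_a+b_a)].\tag{1}$$

The ME algorithms maximize $L$, and we take $L$ as the criterion whether or not $H(\boldsymbol X)$ is finite.

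Given a family $\mathcal G$ of sigmoids, let $L^*(\boldsymbol W)$ be the supremum of (1) over all rescalings $\boldsymbol{\Lambda W}$, all thresholds, and all $g_1,\dots,g_n\in\mathcal G$. We say that ME and MMI are *globally equivalent* if the global maximizers of $L^*$ are exactly the zeros of $I$.

Fix a number $p\in[1,2]$ once and for all. A random variable $X$ is called *admissible* if it is not constant,

$$E[\log^p(1+|X|)]<\infty,$$

and, in the case $p=1$, it has no atom of mass greater than $1/2$. Non-zero linear combinations of independent admissible variables are admissible. The choice $p=1$ covers every source with a density and a logarithmic moment. Any choice $p>1$ covers every non-constant source, discrete or not, with a moment of some positive order.

The logarithmic moment cannot be weakened. If $g'$ is unimodal, then $g'(y)\le C/(1+|y|)$. Hence, for such sigmoids, $L$ is identically $-\infty$ as soon as one source has no logarithmic moment.

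We measure the cross-talk by

$$\mathcal E(\boldsymbol W)=\sum_{a=1}^n\Big(1-\frac{\max_jm_{aj}^2}{\sum_jm_{aj}^2}\Big),\qquad (m_{aj})=\boldsymbol{WA}.$$

This vanishes exactly at the solution points, and near them it is of second order in the cross-talking entries.

## 3 Sigmoid Functions with One Adaptive Parameter

We describe a sigmoid by its potential $V=-\log g'$. Let $\alpha$ be the standard Gaussian density, $G$ a variable with this density, and $V_0=-\log\alpha$. The constant $\tau\in(0,10^{-5}]$ is chosen sufficiently small, depending only on $p$.

### 3.1 Sigmoids with heavy tails

Define

$$h(x)=\frac{\{1+\frac12\log(1+x)\}^p-1}{p},\qquad \psi(u)=h(u^2),\qquad \chi(u)=\frac{u^3}{16(1+u^2)^2},$$

and $\Psi=\psi+\chi$. For $0<\lambda\le\tau$, put

$$V^{(1)}_\lambda(y)=\lambda^{-2}\Psi(\lambda y)+K_1(\lambda)+\tfrac12\log2\pi,\tag{2}$$

where $K_1$ normalizes the density. For $p=1$ this is a slightly skewed Student distribution. The skewness is used in the proof. As $\lambda\to0$, (2) tends to $V_0$.

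### 3.2 Sigmoids for detecting non-Gaussianity

For $0<\omega\le\tau$, let

$$k_\omega(y)=\frac{e^{i\omega y+\omega^2/2}-1-i\omega y+\frac12\omega^2(y^2-1)}{\omega^2},\qquad f_\omega=e^{-\omega}(\operatorname{Re}k_\omega+\operatorname{Im}k_\omega),$$

and let $k_0=f_0=0$. In terms of the Chebyshev-Hermite polynomials, $k_\omega=\sum_{j\ge3}i^j\omega^{j-2}H_j/j!$. Thus $k_\omega$ contains all the higher terms of the Gram-Charlier expansion, and $E[k_\omega(G)]=0$. For $|\varepsilon|\le\tau$, put

$$V^{(2)}_{\varepsilon,\omega}=V_0-\varepsilon f_\omega+K_2(\varepsilon,\omega),\qquad K_2(\varepsilon,\omega)=\log E[e^{\varepsilon f_\omega(G)}].\tag{3}$$

### 3.3 The one-parameter family

We join these potentials into one curve $V_t$, $-1\le t\le1$, which equals $V_0$ at $t=0$.

- For $t>0$, let $V_t=V^{(1)}_{\lambda(t)}$ with $\lambda(t)=\tau e^{1-1/t}$.
- For $t<0$, let $V_t=V^{(2)}_{\varepsilon(t),\omega(t)}$, where, with $s=1/|t|$ and $j=\lfloor s\rfloor$,
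$$\varepsilon(t)=(-1)^j2^{-\lceil j/2\rceil}\tau,\qquad \omega(t)=\tau\exp(-\cot^2\pi s),$$
and $\omega(t)=0$ when $s$ is an integer.

Let $\mathcal G_1=\{g_t\}$ be the corresponding family of sigmoids. It consists of all the sigmoids (2) and of the sigmoids (3) with $0\le\omega\le\tau$ and $\varepsilon=\pm\tau/2,\pm\tau/4,\dots$.

The function $V_t(y)$ is $C^\infty$ in $(t,y)$. Indeed, (2) and (3) are smooth in their parameters (Appendix A), and $\varepsilon(t)$ jumps only where $\omega(t)$ vanishes to infinite order. As $t\to0$, both $\lambda(t)$ and $\varepsilon(t)$ decay exponentially in $1/|t|$, so all derivatives of $V_t-V_0$ tend to zero. Every $g_t'$ is unimodal by (8) and (13) below.

All these sigmoids are close to the Gaussian one. They do not approximate the distributions of the sources, and $L^*$ is not an approximation of $-I$.

## 4 Maximum Entropy as a Contrast Function

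### 4.1 Some properties of the fitted entropy power

For an admissible $X$, define the fitted entropy and the fitted entropy power by

$$J(X)=\inf_{\sigma\ne0,\,b,\,t}\{E[V_t(\sigma X+b)]-\log|\sigma|\},\qquad N(X)=\frac{e^{2J(X)}}{2\pi e}.\tag{4}$$

Then $N(\sigma X+b)=\sigma^2N(X)$, and for the family $\mathcal G_1$,

$$L^*(\boldsymbol W)=\log|\boldsymbol W|-\frac12\sum_{a=1}^n\log\{2\pi eN(Y_a)\}.\tag{5}$$

**Lemma 1** *(a) Let $S_1,\dots,S_n$ be independent and admissible. On the set $\|\boldsymbol m\|=1$, $\sigma\neq0$, $b\in\mathbb R$, $|t|\le1$, the function*

$$E[V_t(\sigma\,\boldsymbol m^T\boldsymbol S+b)]-\log|\sigma|$$

*is bounded below, lower semicontinuous, and finite for $t>0$, and its sublevel sets are compact. In particular, the infimum in (4) is finite and attained.*

*(b) For an admissible $X$, we have $N(X)\le\operatorname{Var}X\le\infty$. Moreover, $N(X)=\operatorname{Var}X$ if and only if $X$ is Gaussian.*

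The proof is in Appendix B. The next lemma is the main step.

**Lemma 2** *There is a continuous function $\kappa(t)\ge0$, vanishing only where $V_t=V_0$, with the following property. If $T_1,T_2$ are independent and admissible, and $t$ attains the infimum (4) for $T_1+T_2$, then*

$$N(T_1+T_2)\ge N(T_1)+N(T_2)+\kappa(t)\min\{N(T_1),N(T_2)\}.\tag{6}$$

*Moreover, $N(T_1+T_2)>N(T_1)+N(T_2)$ unless both variables are Gaussian.*

The proof is in Appendix C.

### 4.2 Global equivalence of ME and MMI

The passage from a superadditive functional to a contrast function by Hadamard's inequality is due to Pham (2001), following Huber (1985). We apply it to $N$.

Rescale the sources so that $N(S_j)=1$, absorbing the factors in $\boldsymbol A$. This changes $\mathcal E$ by at most a bounded factor. Since $L^*$ and $\mathcal E$ do not depend on the scales of the rows, we may assume that the rows $\boldsymbol m_a$ of $\boldsymbol M=\boldsymbol{WA}$ are unit vectors. By (5),

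$$\Gamma:=L^*(\boldsymbol A^{-1})-L^*(\boldsymbol W)=\frac12\sum_a\log N(Y_a)-\log|\boldsymbol M|.\tag{7}$$

Repeated use of (6) gives $N(Y_a)\ge\sum_jm_{aj}^2=1$. Hadamard's inequality gives $|\boldsymbol M|\le1$. Hence $\Gamma\ge0$, and $\boldsymbol A^{-1}$ maximizes $L^*$.

Suppose that $\Gamma=0$. Then $\boldsymbol M$ is orthogonal and every $N(Y_a)=1$. If a row contained a non-Gaussian source together with another source, the strict inequality of Lemma 2 would give $N(Y_a)>1$. So each row either selects one non-Gaussian source or involves only Gaussian sources. The latter have unit variance by Lemma 1(b). By orthogonality the outputs are independent. If at most one source is Gaussian, $\boldsymbol M$ is a signed permutation matrix.

Conversely, suppose that the outputs are independent. They are then admissible sources for the model $\boldsymbol X=\boldsymbol W^{-1}\boldsymbol Y$. The inequality $\Gamma\ge0$ for this model shows that $\boldsymbol W$ maximizes $L^*$.

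We next show that $\Gamma\ge c\,\mathcal E$ for some $c>0$ when at most one source is Gaussian. Otherwise there is a sequence of matrices with $\mathcal E>0$ and $\Gamma/\mathcal E\to0$. Since $\mathcal E\le n$, we have $\Gamma\to0$, so $|\boldsymbol M|\to1$ and $N(Y_a)\to1$.

By Lemma 1(a), we can pass to a subsequence on which $\boldsymbol M$ and the optimal parameters $(\sigma_a,b_a,t_a)$ of all the outputs converge. By lower semicontinuity, the limit matrix has $\Gamma=0$ and the limit parameters are optimal for it. After permuting the rows and changing their signs, the limit is the identity.

Put $x_a^2=1-m_{aa}^2$ with $x_a\ge0$, so that eventually $x_a^2\le1/2$ and $\mathcal E=\sum_ax_a^2$. If $S_a$ is non-Gaussian, Lemma 1(b) shows that $\kappa$ is positive at the limit of $t_a$. So eventually $\kappa(t_a)\ge\kappa_0>0$. Applying (6) to $m_{aa}S_a$ and the rest of $Y_a$ gives

$$N(Y_a)\ge1+\kappa_0x_a^2,$$

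and therefore $x_a^2=O(\Gamma)$.

If one source, say $S_n$, is Gaussian, we use the determinant. For $j<n$,

$$(\boldsymbol m_n^T\boldsymbol m_j)^2\le1-|\boldsymbol M|^2\le2\Gamma,$$

and the distance from $\boldsymbol m_j$ to the $j$-th coordinate vector is at most $\sqrt2x_j$. Thus $|m_{nj}|\le\sqrt{2\Gamma}+\sqrt2x_j$, and $x_n^2=O(\Gamma)$ as well. This gives $\mathcal E=O(\Gamma)$, a contradiction. We have proved the following theorem.

**Theorem 1** *Let the sigmoids be chosen from $\mathcal G_1$. For every $n$, every non-singular $\boldsymbol A$ and all independent admissible sources, the criterion $L$ attains its maximum, and*

$$\boldsymbol W\text{ maximizes }L^*\iff I(\boldsymbol W)=0.$$

*If at most one source is Gaussian, the maximizers of $L^*$ are exactly the matrices $\boldsymbol{\Lambda PA}^{-1}$. In this case there is $c>0$, depending on the distribution of $\boldsymbol S$ but not on $\boldsymbol A$, such that*

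$$L^*(\boldsymbol W)\le L^*(\boldsymbol A^{-1})-c\,\mathcal E(\boldsymbol W)\qquad\text{for all non-singular }\boldsymbol W.$$

No whitening or mean subtraction is involved.

### 4.3 Estimation from samples

In practice, the expectation in (1) is replaced by an average over $T$ observations. The compactness of $\mathcal G_1$ gives the following consequence, which is proved in Appendix B.

**Corollary 1** *Let the sources be admissible, at most one of them Gaussian, and let the observations be independent copies of $\boldsymbol X$. With probability tending to one, the sample version of (1) has a maximizer over $\boldsymbol W$, the thresholds and $\mathcal G_1^n$. The maximizers satisfy $\mathcal E(\widehat{\boldsymbol W}_T)\to0$ in probability.*

## 5 Fixed Sigmoid Functions

Now let $\mathcal G$ be a finite set of sigmoids whose potentials satisfy $|V(y)|\le C(1+|y|)^d$ for some $C$ and $d$. This includes the logistic sigmoid, the sigmoid with a cubic activation function, and the pair used by Lee et al. (1999). Let $J_{\mathcal G}$ be defined as in (4), with $\mathcal G$ in place of $\mathcal G_1$.

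**Lemma 3** *There is a symmetric non-Gaussian variable $X_0$, with unit variance and a smooth density at most $2\alpha$, such that $J_{\mathcal G}(X_0)\ge J_{\mathcal G}(G)$.*

The proof is in Appendix D.

Define $X_{l+1}=(X_l+X_l')/\sqrt2$, where $X_l'$ is an independent copy of $X_l$. The characteristic functions are real and continuous and satisfy $\varphi_{l+1}(s)=\varphi_l(s/\sqrt2)^2$. Hence no $X_l$ is Gaussian.

By the central limit theorem, $X_l$ tends to $G$ in distribution, and its moments of each order stay bounded. So $E[V(\sigma X_l+b)]\to E[V(\sigma G+b)]$ for each fixed $V,\sigma,b$. Therefore

$$\limsup_lJ_{\mathcal G}(X_l)\le J_{\mathcal G}(G)\le J_{\mathcal G}(X_0).$$

The sequence $J_{\mathcal G}(X_l)$ cannot be strictly increasing, so $J_{\mathcal G}(X_{l+1})\le J_{\mathcal G}(X_l)$ for some $l$.

Give all the sources the distribution of this $X_l$, and let $\boldsymbol Q$ rotate the first two coordinates by $45^\circ$. Both rotated outputs have the distribution of $X_{l+1}$. Hence

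$$L^*(\boldsymbol{QA}^{-1})-L^*(\boldsymbol{\Lambda PA}^{-1})=2\{J_{\mathcal G}(X_l)-J_{\mathcal G}(X_{l+1})\}\ge0.$$

On the other hand, $I(\boldsymbol{QA}^{-1})>0$ by Theorem 1. This proves the next theorem.

**Theorem 2** *Let $\mathcal G$ be any finite set of sigmoids with potentials of polynomial growth, and let $n\ge2$. There are independent, identically distributed, symmetric non-Gaussian sources, with a smooth density and moments of all orders, for which a mixing matrix $\boldsymbol W=\boldsymbol{QA}^{-1}$ has $L^*(\boldsymbol W)$ at least as large as every solution point. Thus ME and MMI are not globally equivalent, even though the scale, the threshold and the choice of sigmoid are optimized in each output.*

## 6 Conclusion

Whether ME and MMI are globally equivalent depends on the freedom given to the sigmoids. A finite choice is not enough. One shape parameter in a compact interval is enough, and for sources with densities it is enough on the whole range in which the ME criterion is finite. The sigmoids need not match the sources. It suffices that the fitted entropy satisfies a strict entropy power inequality.

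Our results concern global maxima. We do not claim that gradient algorithms avoid local maxima. The constants were chosen to simplify the proofs, and no statistical efficiency is claimed. The curve $\mathcal G_1$ is smooth but not analytic, and it returns to the Gaussian sigmoid infinitely often. We do not know whether a real analytic curve can have the same property.

## 7 Appendices

### 7.1 Appendix A: estimates for the potentials

In this appendix, $c$ and $C$ denote positive constants depending only on $p$, and $\langle u\rangle=\min(|u|,1)$.

**The function $\Psi$.** We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1$. Write $\Psi_3=\Psi'''(0)=3/8$ and $\Psi_4=\Psi''''(0)$. All derivatives of $\Psi$ of positive order are bounded. Since $1\le p\le2$,

$$h'(x)\ge\frac1{2(1+x)},\qquad -h''(x)\ge\frac{h'(x)}{2(1+x)}\ge\frac1{4(1+x)^2}.$$

Also $|\chi(u)|\le u^2/\{32(1+u^2)\}$ and $|u\chi'(u)|\le3u^2/\{32(1+u^2)\}$. These bounds and the Taylor expansion at zero give

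$$\tfrac18\langle u\rangle^2\le\tfrac12\psi(u)\le\Psi(u)\le2\psi(u),\qquad u\Psi'(u)\ge\tfrac14\langle u\rangle^2,\qquad |u\Psi'(u)-2\Psi(u)|\le C\Psi(u)\langle u\rangle.\tag{8}$$

The function $\psi(u)\langle u\rangle$ increases with $|u|$ and grows by at most a factor 8 when $u$ is doubled. Hence

$$\Psi(u+v)\langle u+v\rangle\le C\{\Psi(u)\langle u\rangle+\Psi(v)\langle v\rangle\}.\tag{9}$$

**Rescaling.** There is $c_1\in(0,1)$ such that, for $0<a\le1$,

$$a^2\{\psi(u/a)+a\chi(u/a)\}\le\Psi(u)\{1-c_1(1-a^2)\langle u\rangle^2\}.\tag{10}$$

To see this, put $s=a^2$, $z=u^2/s$ and $\Delta(z)=h(z)-zh'(z)$. The left side has the derivative

$$\Delta(z)+\frac{uz^2}{8(1+z)^3}$$

with respect to $s$. The function $\Delta(z)=-\int_0^zxh''(x)dx$ is increasing and is at least $z^2/\{8(1+z)^2\}$. Since $|u|\le\sqrt z\le(1+z)/2$, the derivative is at least $\Delta(z)/2\ge\Delta(u^2)/2$. Moreover $\Delta(u^2)\ge c\Psi(u)\langle u\rangle^2$, by the same lower bound for bounded $u$ and because $\Delta/h\to1$ at infinity. Integration from $s=a^2$ to $1$ gives (10).

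**Addition.** Let $\gamma=\Psi_4-\Psi_3^2$ and

$$D(u,v)=\Psi(u+v)-\Psi(u)-\Psi(v)-\Psi'(u)\Psi'(v).$$

This function is symmetric, and

$$|D(u,v)|\le C\langle u\rangle^2\Psi(v),\qquad |D(u,v)-\gamma\Psi(u)\Psi(v)|\le C\Psi(u)\Psi(v)(\langle u\rangle+\langle v\rangle).\tag{11}$$

Indeed, $D$ and its first derivatives vanish on both axes, and

$$\partial_u^2\partial_v^2D=\Psi''''(u+v)-\Psi'''(u)\Psi'''(v).$$

So $D=u^2v^2\{\gamma/4+O(|u|+|v|)\}$ on the square $|u|,|v|\le1$, which gives both bounds there. Outside the square, the second bound follows from the first.

Since $\partial_u^2D$ and $\partial_v^2D$ are bounded, $|D|\le C\min(u^2,v^2)$. This gives the first bound when one argument is at most 1 in modulus. Finally, $|\psi'|$ is even, bounded and eventually decreasing, so its integral over any interval of length $|v|$ is at most $2\psi(v)+C$. Thus $|\Psi(u+v)-\Psi(u)|\le C\Psi(v)$ for $|v|\ge1$, which settles the remaining case.

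**The normalizer $K_1$.** We have

$$\lambda^{-2}\Psi(\lambda y)=y^2\int_0^1(1-s)\Psi''(s\lambda y)\,ds.$$

This is smooth, and its $j$-th derivative in $\lambda$ is $O(|y|^{j+2})$. By (8) and the concavity of $h$, for $|\lambda|\le\lambda_1$,

$$\exp\{-\lambda^{-2}\Psi(\lambda y)\}\le(1+\lambda_1^2y^2)^{-1/(4\lambda_1^2)}.$$

Taking $\lambda_1$ small justifies any given number of differentiations under the normalizing integral near $\lambda=0$. For $\lambda>0$, smoothness follows from the substitution $u=\lambda y$. Differentiating at zero gives $K_1'(0)=0$ and

$$K_1''(0)=E[(\Psi_3G^3/6)^2]-E[\Psi_4G^4/12].$$

Hence

$$K_1'(\lambda)=2\beta\lambda+O(\lambda^2),\qquad \beta=\frac{5\Psi_3^2}{24}-\frac{\Psi_4}8,\qquad \frac\gamma4+2\beta=\frac{\Psi_3^2}6>0.\tag{12}$$

**The function $f_\omega$.** Put $R=1+y^2$, $z=\omega+iy$ and $\xi=e^{i\omega y+\omega^2/2}$. Then $|z|^2\le R$ and $|\xi|\le1.01$. The second, third and fourth derivatives of $\xi$ in $\omega$ are

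$$(z^2+1)\xi,\qquad(z^3+3z)\xi,\qquad(z^4+6z^2+3)\xi.$$

With primes denoting derivatives in $y$, we have $k_\omega'=i(\xi-1-i\omega y)/\omega$, $k_\omega''=1-\xi$ and $|k_\omega(0)|\le\omega^2$. Taylor's formula gives $|k_\omega'|\le1.01\,\omega R$, and then

$$|k_\omega|\le\sqrt2R,\qquad|f_\omega|\le2R,\qquad|f_\omega'|\le2\omega R,\qquad|f_\omega''|\le3.\tag{13}$$

**The normalizer $K_2$.** The derivatives of $f_\omega$ in $\omega$ are polynomially bounded in $y$, so $K_2$ is smooth by (13). Clearly $K_2(\varepsilon,0)=0$. We claim that

$$\frac{\varepsilon^2\omega}8\le\frac{\partial K_2}{\partial\omega}\le\frac{\varepsilon^2\omega}4,\qquad\text{and hence}\qquad0\le K_2\le\frac{\varepsilon^2\omega^2}8.\tag{14}$$

Assume $\varepsilon\omega\ne0$, and write $f_\omega=\omega F_\omega$. From

$$\frac{k_\omega}{\omega}=\frac12\int_0^1(1-s)^2(\partial_\omega^3\xi)(s\omega,y)\,ds$$

we obtain $F_0=-H_3/6$, $|F_\omega|\le R^2$ and $|\partial_\omega F_\omega|\le2R^2$. Consequently $|\partial_\omega f_\omega|\le2R^2$, and

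$$|\partial_\omega f_\omega-F_0|\le4\tau R^2,\qquad\Big|\frac{e^{\varepsilon f_\omega}-1}{\varepsilon\omega}-F_0\Big|\le2\tau R^2+\tfrac12\tau^2R^4e^{2\tau R}.$$

Take expectations with $y=G$. Since $E[\partial_\omega f_\omega]=0$, we have

$$\partial_\omega e^{K_2}=\varepsilon E[(e^{\varepsilon f_\omega}-1)\,\partial_\omega f_\omega].$$

Using $E[F_0^2]=1/6$, $E[R^4]=188$ and $E[R^6e^{2\tau R}]<2\cdot10^4$, we get

$$\Big|\frac{\partial_\omega e^{K_2}}{\varepsilon^2\omega}-\frac16\Big|\le8\cdot188\,\tau+2\cdot10^4\tau^2<0.02.$$

Thus $1\le e^{K_2}\le1+\tau^4$, and (14) follows.

Finally, $k_\omega(-y)$ is the complex conjugate of $k_\omega(y)$. So, for any $X$ with a finite variance and any $\delta>0$,

$$\max_{\varepsilon=\pm\delta,\ \pm}\varepsilon E[f_\omega(\pm X)]\ge\delta e^{-\omega}\,|E[k_\omega(X)]|.\tag{15}$$

### 7.2 Appendix B: proofs of Lemma 1 and Corollary 1

**Lemma 1(a).** By (8) and concavity, $\lambda^{-2}\Psi(\lambda y)\ge\psi(\tau y)/(2\tau^2)$. By (13), $V^{(2)}_{\varepsilon,\omega}(y)\ge y^2/4-1$. Since $\psi(\tau y)/\psi(y)\to1$ at infinity, there is a constant $C_0$ with

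$$V_t(y)\ge3\psi(y)-C_0\qquad\text{for all }t,y.$$

Fatou's lemma gives lower semicontinuity. Admissibility gives finiteness for $t>0$.

As $r\to0$, the concentration function $\sup_xP(|S_j-x|\le r)$ tends to the mass of the largest atom of $S_j$. The concentration function of an independent sum is at most that of any summand, and a unit vector has an entry of modulus at least $n^{-1/2}$. Hence there are $r>0$ and $\theta>0$, with $\theta=2/5$ when $p=1$, such that

$$P(|\boldsymbol m^T\boldsymbol S-x|>r)\ge\theta\qquad\text{for all }\|\boldsymbol m\|=1\text{ and all }x.\tag{16}$$

The function in the lemma is therefore at least $3\theta\psi(r\sigma)-\log|\sigma|-C_0$. This tends to infinity as $\sigma\to0$. It also does so as $|\sigma|\to\infty$, because $\psi(u)\sim p^{-1}\log^p|u|$.

When $\sigma$ stays in a compact set, the function tends to infinity uniformly as $|b|\to\infty$, since $\boldsymbol S$ lies in a fixed ball with probability at least $3/4$. This proves (a).

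**Lemma 1(b).** The choice $t=0$ gives $N(X)\le\operatorname{Var}X$. If $X$ is Gaussian, equality holds because a cross-entropy is at least the entropy. If the variance is infinite, the inequality is strict by (a).

Let $X$ be non-Gaussian with zero mean and unit variance, and let $\varphi$ be its characteristic function. Then

$$\rho=E[k_\omega(X)]=\omega^{-2}\{e^{\omega^2/2}\varphi(\omega)-1\}$$

is non-zero for some $\omega\in(0,\tau]$. Otherwise $\varphi$ would be Gaussian near zero, so $X$ would have all the Gaussian moments, and these determine the distribution. By (14) and (15),

$$J(X)\le\tfrac12\log(2\pi e)-\delta e^{-\omega}|\rho|+\delta^2\omega^2/8$$

for every $\delta=2^{-j}\tau$, $j\ge1$. A large $j$ gives $N(X)<1$. ∎

**Corollary 1.** Slabs form a Vapnik-Chervonenkis class. So, with probability tending to one, the empirical distribution satisfies (16) with $0.9\theta$ in place of $\theta$, and gives mass at least $1/2$ to the fixed ball above. Note that $3\cdot0.9\theta>1$ when $p=1$.

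By Hadamard's inequality, $\log|\boldsymbol{WA}|$ is at most the sum of the logarithms of the row norms. The estimates in (a) therefore show that the sample criterion tends uniformly to $-\infty$ when a row or a threshold is unbounded, or when $|\boldsymbol W|\to0$. At a maximizer of $L$, it converges to a finite value by the law of large numbers. Hence, with probability tending to one, sample maximizers exist and lie in a fixed compact set.

On this set, the function being averaged is continuous in the parameters and bounded above. Under these conditions, Wald's consistency theorem (van der Vaart 1998, Theorem 5.14) states that the distance from the sample maximizers to the set of population maximizers tends to zero in probability. By Theorem 1, the continuous function $\mathcal E$ vanishes on that set. ∎

### 7.3 Appendix C: proof of Lemma 2

Let $Y=T_1+T_2$. We prove (6) with $\kappa(0)=0$ and

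$$\kappa(t)=c_0\lambda(t)^2\quad(t>0),\qquad\kappa(t)=\varepsilon(t)^2\omega(t)^2/20\quad(t<0),$$

where $c_0>0$ depends only on $p$. The assertion is unchanged if we translate the $T_j$ or multiply both by the same non-zero number.

If the optimal potential is $V_0$, then $N(Y)=\operatorname{Var}Y=\operatorname{Var}T_1+\operatorname{Var}T_2$, and both assertions follow from Lemma 1(b). In the other two cases $\kappa(t)>0$, so it is enough to prove (6).

#### The optimal potential is $V^{(1)}_\lambda$

All implied constants in this part depend only on $p$, and $\tau$ is taken small in terms of them. Choosing $\sigma=1/\lambda'$ and $b=0$ in (4) gives, for every admissible $X$ and every $0<\lambda'\le\tau$,

$$N(X)\le\lambda'^2\exp\{2\lambda'^{-2}E[\Psi(X)]+2K_1(\lambda')-1\}.\tag{17}$$

After an affine change, equality holds for $X=Y$ and $\lambda'=\lambda$. We may differentiate in the scale under the expectation, by (8). This gives

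$$E[Y\Psi'(Y)]=\lambda^2,\qquad\text{and hence}\qquad E[\langle Y\rangle^2]\le4\lambda^2.\tag{18}$$

We first center the summands. By Fubini's theorem, $E[\langle x+T_2\rangle^2]\le4\lambda^2$ for some $x$. Move this constant from $T_1$ to $T_2$. Since $|\Psi'(u+b)-\Psi'(b)|\le C\langle u\rangle$, we then have

$$E[\Psi'(T_2+b)]=b+O(b^2)+O(\lambda).$$

This continuous function has a zero $b=O(\lambda)$. Move that constant too. Since $\langle\cdot\rangle$ is subadditive, we now have

$$E[\Psi'(T_2)]=0,\qquad E[\langle T_j\rangle^2]=O(\lambda^2),\quad j=1,2.$$

Put $w=E[\Psi(Y)]$, $w_j=E[\Psi(T_j)]>0$ and $d=E[D(T_1,T_2)]$. By independence and (11),

$$w=w_1+w_2+d,\qquad|d|\le C\lambda^2\min(w_1,w_2).\tag{19}$$

Define

$$x_j=\frac{w_j}{w_1+w_2},\qquad r_j=\frac{E[\Psi(T_j)\langle T_j\rangle^2]}{w_j}\in(0,1].$$

We shall find numbers $\nu_j\le2x_j$ such that

$$N(T_j)\le\nu_jN(Y),\qquad\nu_1+\nu_2\le1-c\lambda^2x_1x_2.\tag{20}$$

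This implies (6) with $c_0=c/4$, since

$$x_1x_2N(Y)\ge\tfrac12\min_jx_jN(Y)\ge\tfrac14\min_jN(T_j).$$

The numbers $r_j$ measure how much of $w_j$ comes from the tails. When they are large, we fit each summand by changing the scale. When they are small, we change $\lambda$.

*Case 1: $r_1+r_2\ge\lambda$.* By (19),

$$y_j:=w_j/w=x_j\{1+O(\lambda^2x_1x_2)\}.$$

Thus $0<y_j<1$, $y_j\le2x_j$ and $y_j(1-y_j)\ge x_1x_2/2$. Set

$$\nu_j=y_j\{1-c_1r_j(1-y_j)\}\in(0,y_j],\qquad a_j=\sqrt{\nu_j}.$$

By (10) and $1-\nu_j\ge1-y_j$,

$$E[\psi(T_j/a_j)]+a_jE[\chi(T_j/a_j)]\le\frac{w_j}{\nu_j}\{1-c_1r_j(1-\nu_j)\}\le w.$$

Since $\psi$ is even, $\chi$ is odd and $a_j\le1$, one choice of sign gives $E[\Psi(\pm T_j/a_j)]\le w$. Then (17) with $\lambda'=\lambda$ gives $N(T_j)/\nu_j\le N(Y)$. Moreover,

$$\nu_1+\nu_2\le1+C\lambda^2x_1x_2-\tfrac12c_1\lambda x_1x_2.$$

This proves (20) for small $\tau$.

*Case 2: $r_1+r_2<\lambda$.* By the Cauchy-Schwarz inequality, $E[\Psi(T_j)\langle T_j\rangle]\le w_j\sqrt\lambda$. So (11) gives

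$$d=w_1w_2\{\gamma+O(\sqrt\lambda)\}.$$

From (8), (9) and (18), we have $|\lambda^2-2w|\le C\sqrt\lambda\,(w_1+w_2)$. With (19), this gives $w_1+w_2=\frac12\lambda^2\{1+O(\sqrt\lambda)\}$. Hence

$$\lambda^{-2}d=\lambda^2x_1x_2\{\gamma/4+O(\sqrt\lambda)\}.$$

Apply (17) to $T_j$ with $\lambda'=\lambda_j:=\lambda\sqrt{x_j}$. Since $\lambda_j^{-2}w_j=\lambda^{-2}(w-d)$, we obtain $N(T_j)\le\nu_jN(Y)$ with

$$\nu_j=x_j\exp\big[-2\lambda^{-2}d-2\{K_1(\lambda)-K_1(\lambda_j)\}\big].$$

Integrating (12) gives $K_1(\lambda)-K_1(\lambda_j)=\lambda^2(1-x_j)\{\beta+O(\lambda)\}$. The exponent is thus $O(\lambda^2(1-x_j))$. In particular $\nu_j\le2x_j$, and expanding the exponential gives

$$\nu_1+\nu_2=1-2\lambda^2x_1x_2\{\gamma/4+2\beta+O(\sqrt\lambda)\}.$$

By (12), $\gamma/4+2\beta>0$. This proves (20) for small $\tau$.

#### The optimal potential is $V^{(2)}_{\varepsilon,\omega}$ with $\omega>0$

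We use the weighted form of the entropy power inequality (Lieb 1978). Dividing a difference of characteristic functions by $\omega^2$, as $k_\omega$ does, is the device of the Fourier metric of Gabetta et al. (1995).

The potential grows quadratically, so $Y$ has a finite variance, and hence so do $T_1$ and $T_2$. Let $\delta=|\varepsilon|$. Define $J_\delta$ and $N_\delta$ as in (4), using only the potentials $V^{(2)}_{\pm\delta,\omega'}$ with $0\le\omega'\le\tau$. Then $N_\delta\ge N$ and $N_\delta(Y)=N(Y)$, so it suffices to prove (6) for $N_\delta$.

Put

$$B(X)=\max_{\varepsilon'=\pm\delta,\ \omega',\ \pm}\{\varepsilon'E[f_{\omega'}(\pm X)]-K_2(\varepsilon',\omega')\}.$$

By (13) and (14), $0\le B(X)\le2\delta(1+E[X^2])$. Also

$$J_\delta(X)=\tfrac12\log2\pi+\inf_{\sigma>0,\,b}\{\tfrac12E[(\sigma X+b)^2]-B(\sigma X+b)-\log\sigma\}.$$

Inserting the two bounds for $B$ and minimizing, we find

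$$(1-8\delta)\operatorname{Var}X\le(1-4\delta)e^{-4\delta}\operatorname{Var}X\le N_\delta(X)\le\operatorname{Var}X.\tag{21}$$

Normalize $Y$ so that its optimum is at $\sigma=1$, $b=0$. Let $\mu=E[Y]$ and $v=E[Y^2]$. The stationarity conditions are

$$v-1=\varepsilon E[Yf_\omega'(Y)],\qquad\mu=\varepsilon E[f_\omega'(Y)].$$

By (13), $|f_\omega'(y)|\le2\omega+3|y|$, so the first condition gives $|v-1|\le4\delta$. The second then gives $|\mu|\le2\delta\omega(1+v)\le5\delta\omega$.

Label the summands so that $N_\delta(T_1)\ge N_\delta(T_2)$, and move the mean of $T_2$ to $T_1$. Set

$$\bar N=N_\delta(T_1)+N_\delta(T_2),\qquad a_j=\sqrt{N_\delta(T_j)/\bar N},\qquad X_j=T_j/a_j,\qquad v_j=E[X_j^2].$$

Then $a_1^2+a_2^2=1$, $a_2^2\le1/2$, $N_\delta(X_j)=\bar N$ and $v=a_1^2v_1+a_2^2v_2$. By (21), the variances of $X_1$ and $X_2$ lie in $[\bar N,\bar N/(1-8\delta)]$. So does their weighted mean $\operatorname{Var}Y$, which also lies in $[1-5\delta,1+4\delta]$. It follows that $|v_j-1|\le14\delta$.

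Let $\rho_j=E[k_{a_j\omega}(X_j)]$. By the definition of $k_\omega$,

$$E[e^{i\omega T_j}]\,e^{a_j^2\omega^2/2}=1+a_j^2\omega^2d_j,$$

where

$$d_1=\rho_1-\frac{v_1-1}2+\frac{i\mu}{a_1^2\omega},\qquad d_2=\rho_2-\frac{v_2-1}2.$$

Multiplying these two identities gives the exact formula

$$E[k_\omega(Y)]=a_1^2\rho_1+a_2^2\rho_2+a_1^2a_2^2\omega^2d_1d_2.\tag{22}$$

We use it to estimate $B(Y)=\varepsilon E[f_\omega(Y)]-K_2(\varepsilon,\omega)$ in terms of $B_j=B(X_j)\ge0$.

*The linear terms.* By the definition of $B_j$, the term $a_j^2\rho_j$ contributes

$$a_j^2e^{-(1-a_j)\omega}\,\varepsilon E[f_{a_j\omega}(X_j)]\le a_j^2e^{-(1-a_j)\omega}B_j+a_j^2K_2(\varepsilon,a_j\omega).$$

Since $a_1^2\ge1/2$, $1-a_1\ge a_2^2/2$ and $1-a_2\ge1/4$, we have for both $j$

$$a_j^2e^{-(1-a_j)\omega}\le a_j^2-a_2^2\omega/8.$$

*The normalizers.* By (14),

$$K_2(\varepsilon,\omega)-\sum_ja_j^2K_2(\varepsilon,a_j\omega)\ge a_2^2\{K_2(\varepsilon,\omega)-K_2(\varepsilon,a_2\omega)\}\ge a_2^2\delta^2\omega^2/32.$$

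*The product term.* We have $|d_j|\le|\rho_j|+17\delta$, and $|\rho_j|\le3$ by (13). Hence

$$|d_1d_2|\le2(|\rho_1|+|\rho_2|)+289\delta^2.$$

By (14) and (15), $\delta e^{-\omega}|\rho_j|\le B_j+\delta^2\omega^2/8$. So the last term of (22) contributes at most

$$\sqrt2\,\delta e^{-\omega}a_2^2\omega^2|d_1d_2|\le a_2^2\omega^2\{3(B_1+B_2)+410\tau\delta^2\}.$$

Adding the three estimates and using $\omega\le\tau\le10^{-5}$, we obtain

$$\begin{aligned}B(Y)&\le\sum_ja_j^2B_j-a_2^2\omega\big(\tfrac18-3\omega\big)(B_1+B_2)-a_2^2\delta^2\omega^2\big(\tfrac1{32}-410\tau\big)\\&\le\sum_ja_j^2B_j-a_2^2\delta^2\omega^2/40.\end{aligned}$$

Now $J_\delta(Y)=\frac12\log2\pi+v/2-B(Y)$, while $J_\delta(X_j)\le\frac12\log2\pi+v_j/2-B_j$. Therefore

$$J_\delta(Y)\ge\sum_ja_j^2J_\delta(X_j)+\frac{a_2^2\delta^2\omega^2}{40}=\frac12\log(2\pi e\bar N)+\frac{a_2^2\delta^2\omega^2}{40}.$$

Thus $N_\delta(Y)\ge\bar N+\delta^2\omega^2N_\delta(T_2)/20$, which is (6) for $N_\delta$. ∎

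### 7.4 Appendix D: proof of Lemma 3

For a potential $V$ from $\mathcal G$ and a symmetric variable $X$ with a density at most $2\alpha$, put

$$U_X(\sigma,b)=E[V(\sigma X+b)]-\log\sigma,\qquad\sigma>0.$$

Negative scales are not needed because $X$ is symmetric.

*The function $U_X$ tends to infinity, uniformly in $X$, as $(\sigma,b)$ leaves the compact subsets of the half-plane.* This is clear when $\sigma\to0$ with $b$ bounded. In general, $U_X$ is the sum of $H(X)$ and the Kullback-Leibler divergence of the distribution of $\sigma X+b$ from $e^{-V}$. Here $H(X)\ge0$, since $2\alpha<1$. Restricting the divergence to the partition by $\{|y|>r\}$ gives

$$U_X(\sigma,b)\ge-P(|\sigma X+b|>r)\,\log\int_{|y|>r}e^{-V(y)}dy-\log2.$$

For each $r$, the probability tends to one uniformly as $\sigma+|b|\to\infty$. Since $r$ is arbitrary, the claim follows.

*The function $U_G$ has finitely many global minimizers.* It is real analytic, being a Gaussian integral of a polynomially bounded function. It satisfies the heat equation in the form

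$$\partial_\sigma U_G+1/\sigma=\sigma\,\partial_b^2U_G.$$

So $\partial_b^2U_G=\sigma^{-2}>0$ at every critical point. By the implicit function theorem, the critical points near a minimizer lie on an analytic curve $b=b(\sigma)$. If the minimizer is not isolated, $U_G$ is constant on this curve, and there are non-isolated minimizers with a larger $\sigma$. But the set of non-isolated minimizers is compact, so it must be empty. The minimizers form a compact discrete set, which is finite.

*The perturbation.* By the inequality of Łojasiewicz (1959), a non-negative real analytic function is bounded below near an isolated zero by a positive multiple of some power of the distance. Hence there are $c>0$ and an integer $d$ such that

$$U_G(z)-\min U_G\ge c\|z-z_0\|^d$$

near every minimizer $z_0=(\sigma_0,b_0)$, for each of the finitely many $V$.

For a smooth even function $\zeta$ with compact support, the function

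$$\Omega(\sigma,b)=\int V(\sigma x+b)\zeta(x)\,dx=\frac1\sigma\int V(y)\,\zeta\Big(\frac{y-b}\sigma\Big)dy$$

is smooth. Require that $\int\zeta=\int x^2\zeta=0$. Require also that, for each $V$, all derivatives of $\Omega$ of orders $0,\dots,d-1$ vanish at each minimizer. These are finitely many linear conditions, so they have a solution $\zeta\ne0$.

For a small $s>0$, the function $\alpha+s\zeta$ is a smooth symmetric density, at most $2\alpha$ and of unit variance. It differs from $\alpha$, so it is not Gaussian. Let $X_0$ have this density. Then $U_{X_0}=U_G+s\Omega$.

We have $U_{X_0}\ge\min U_G$ everywhere if $s$ is small enough. Near the minimizers, this holds because $|\Omega(z)|\le C\|z-z_0\|^d$. Outside a large compact set, it holds by the first step. On the remaining compact set, $U_G-\min U_G$ has a positive lower bound and $\Omega$ is bounded. Taking the minimum over $V$ gives $J_{\mathcal G}(X_0)\ge J_{\mathcal G}(G)$. ∎
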